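\documentclass[11pt]{article}
\usepackage[margin=1.15in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{proposition}{Proposition}[section]

\newcommand{\eps}{\varepsilon}
\newcommand{\calN}{\mathcal{N}}
\newcommand{\tw}{\tilde\omega}
\newcommand{\Exp}[1]{\mathbb{E}\left\{#1\right\}}
\newcommand{\Var}[1]{\mathrm{Var}\left\{#1\right\}}
\newcommand{\Cov}[1]{\mathrm{Cov}\left\{#1\right\}}
\newcommand{\Trace}[1]{\mathrm{Trace}\left\{#1\right\}}

\title{A Shear Proof of the Normal Limit for Hamiltonian Monte Carlo}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The condition number that Langmore et al.\ proposed for Hamiltonian Monte Carlo rests on a normal limit for the leapfrog energy error on Gaussian targets. We give a short proof that uses neither a central limit theorem nor a transform of the error. In each component the leapfrog map is a shear, up to orthogonal factors. The error is therefore exactly normal, conditionally on a weighted sum of squares, and Chebyshev's inequality does the rest. The argument also corrects the theorem. If the component errors are independent, as the original proof assumes, the limit holds under weaker hypotheses than were stated. If the components share one random integration time, the limit can fail, and we determine exactly when it holds. In both cases the recommended step size asymptotically attains at least the intended acceptance rate.
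\end{abstract}

\noindent\textbf{Keywords:} Hamiltonian Monte Carlo, Condition Number, Leapfrog Integrator, Normal Mixtures.

\section{Introduction}
\label{section:introduction}
Hamiltonian Monte Carlo (HMC) proposes a move by integrating Hamilton's equations numerically, and accepts it with a probability set by the error in the energy \cite{Duane,Neal}. The law of this error determines how large the step size may be. For Gaussian targets with a general covariance spectrum and a random integration time, theorem 3.1 of Langmore, Dikovsky, Geraedts, Norgaard and von Behren \cite{Langmore} gives a step size at which the error is asserted to converge to $\calN(\alpha/2,\alpha)$. Their condition number $\kappa$ is read off from that step size.

Our main contribution is a shorter route to this limit. The shear $(g,z)\mapsto(g,z+rg)$ changes the energy $(g^2+z^2)/2$ by $r^2g^2/2+rgz$. For fixed $g$ and standard normal $z$, this is a normal variable whose mean is half its variance. Every area-preserving linear map of the plane is a shear up to orthogonal factors. Hence the total error is conditionally $\calN(Q/2,Q)$ in every dimension, and all that remains is a weak law of large numbers for $Q$.

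One qualification is unavoidable. \emph{Read literally, with one random time for the whole trajectory, the theorem of \cite{Langmore} is false.} The standard normal target satisfies its hypotheses and violates its conclusion (proposition \ref{proposition:failure}). The proof in \cite{Langmore} treats the component errors as independent, which amounts to giving each component its own independent time. We prove that version in full, under a weaker assumption on the spectrum. For a common time we give a necessary and sufficient condition for the conclusion, so every true instance of the original statement is covered. Power-law spectra are among them.

The normal limit appears in the physics literature in \cite{Gupta}, and was proved for products of identical factors in \cite{Beskos}. For general Gaussian spectra we know of three approaches. The proof in \cite{Langmore} expands the mean and variance of each component error and appeals to Lindeberg's theorem. Calvo, Sanz-Alonso and Sanz-Serna \cite[theorem 2]{Calvo}, who allow general integrators, compute fourth moments and apply Lyapunov's theorem. Edwards, Horv\'ath and Kennedy \cite{Edwards} and Kennedy and Pendleton \cite{Kennedy} write the density of the error as a Fourier integral, from which they derive asymptotic expansions. The last two approaches concern a prescribed trajectory length.

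The closest earlier result is equation (1) of \cite{Edwards}, an exact product formula for the characteristic function of the error. Our lemma \ref{lemma:exact} is equivalent to it, since its factors belong to variance-gamma laws, which are classical normal mixtures \cite{BKS}. The matrix form of leapfrog that we use is also standard \cite{Edwards,Kennedy,Blanes}. What we add is the direct derivation of the mixture from a shear, which makes the moment calculations and the Fourier inversion unnecessary, together with the treatment of the random time.

Section \ref{section:hmc} fixes notation and section \ref{section:results} states the results. The normal limit is proved in sections \ref{section:exact} and \ref{section:normal}. The remainder of section \ref{section:proofs} contains the converse, the counterexample and the acceptance bound.

\section{Hamiltonian Monte Carlo for Gaussian Targets}
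\label{section:hmc}
Let the target be Gaussian on $\mathbb{R}^N$ with covariance eigenvalues $\sigma_1^2\geq\cdots\geq\sigma_N^2>0$. The spectrum may change arbitrarily with $N$, and we usually omit $N$ from the notation. Leapfrog commutes with translations and orthogonal changes of coordinates, so we may take the Hamiltonian to be
\begin{align*}
  H(x,\xi)=\frac12\sum_{n=1}^N\left(\frac{x_n^2}{\sigma_n^2}+\xi_n^2\right).
\end{align*}
A leapfrog step of size $h$ applies three updates, in order, to each component:
\begin{align}
  \label{align:leapfrog}
  \xi_n\leftarrow\xi_n-\frac{h x_n}{2\sigma_n^2},\qquad
  x_n\leftarrow x_n+h\xi_n,\qquad
  \xi_n\leftarrow\xi_n-\frac{h x_n}{2\sigma_n^2}.
\end{align}
The chain is in equilibrium. This means that the initial vectors $Y_n:=(x_n/\sigma_n,\xi_n)$ are independent and $\calN(0,I_2)$.

Fix a probability density $\pi$ on $(0,\infty)$ and let $T\sim\pi$. Component $n$ is advanced by
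\begin{align*}
  \ell_n:=\lceil\sigma_1T_n/h\rceil
\end{align*}
steps, where each $T_n\sim\pi$ and $(T_1,\ldots,T_N)$ is independent of the initial state. The two cases of interest are \emph{independent times}, and a \emph{common time} $T_1=\cdots=T_N=T$. The second is the usual algorithm. We write $\Delta_N$ for the final value of $H$ minus the initial one. The proposal is accepted with probability $\min(1,e^{-\Delta_N})$.

\section{$\kappa$ and the Law of the Integration Error}
\label{section:results}

\subsection{Step sizes and spectra}
Define frequencies, the condition number, weights and scaled step sizes by
\begin{align*}
  \omega_n:=\frac{\sigma_1}{\sigma_n}\geq1,\qquad
  \kappa^4:=\sum_{n=1}^N\omega_n^4,\qquad
  p_n:=\frac{\omega_n^4}{\kappa^4},\qquad
  \eps_n:=\frac{h}{2\sigma_n}.
\end{align*}
The weights sum to one, and both $p_n$ and $\eps_n$ are largest at $n=N$. For fixed $\alpha>0$, the step size $h=h_N$ of \cite{Langmore} is the solution of
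\begin{align}
  \label{align:step}
  \sum_{n=1}^N\eps_n^4\,\Exp{\sin^2(\omega_nT)}=\alpha.
\end{align}
As in \cite{Langmore}, we assume throughout that $\hat\pi(u):=\Exp{e^{-iuT}}$ satisfies $|\hat\pi(u)|\leq C_\pi<1$ for $|u|\geq2$. The expectations in \eqref{align:step} equal $(1-\mathrm{Re}\,\hat\pi(2\omega_n))/2$, so they lie in $[(1-C_\pi)/2,1]$. Thus $W:=\sum_n\eps_n^4$ satisfies
\begin{align}
  \label{align:W}
  \alpha\leq W\leq\frac{2\alpha}{1-C_\pi},\qquad \eps_n^4=Wp_n.
\end{align}
In particular $\sigma_1/h=\kappa/(2W^{1/4})$, which is why $\kappa$ counts leapfrog steps.

The remaining hypothesis of \cite{Langmore} is
\begin{align}
  \label{align:decay}
  \sigma_1\Big(\sum_{n=1}^N\sigma_n^{-7}\Big)\Big(\sum_{n=1}^N\sigma_n^{-4}\Big)^{-3/2}
  =\sum_{n=1}^N\omega_n\,p_n^{3/2}\to0,
\end{align}
and the conclusion drawn there is that, in distribution,
\begin{align}
  \label{align:limit}
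  \Delta_N\to\calN(\alpha/2,\alpha).
\end{align}
Since $\omega_N\geq1$, condition \eqref{align:decay} implies $p_N\to0$, and this is all we will need. By \eqref{align:W} it gives $\eps_N\to0$, so we always take $N$ large enough that $\eps_N\leq1/2$.

\subsection{Limits for sequences of spectra}
One step turns component $n$ through the angle $\theta_n:=2\arcsin\eps_n$, as we recall in section \ref{section:exact}. The frequency of the numerical solution is therefore
\begin{align}
  \label{align:frequency}
  \tw_n:=\frac{\sigma_1\theta_n}{h}=\lambda_n\omega_n,
  \qquad\mbox{where}\quad \lambda_n:=\frac{\arcsin\eps_n}{\eps_n}.
\end{align}
Set
\begin{align*}
  V_N:=\sum_{n=1}^N\eps_n^4\sin^2(\tw_nT_n),
  \qquad
  \rho_N:=\sup_{y\in\mathbb{R}}\ \sum_{n:\ y\leq\omega_n\leq y+1}p_n.
\end{align*}
Thus $0\leq V_N\leq W$, and $\rho_N$ is the largest weight carried by a frequency band of unit width.

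\begin{theorem}
  \label{theorem:main}
  Let $h$ be given by \eqref{align:step}, and assume \eqref{align:decay}, or merely $p_N\to0$. Then the normal limit \eqref{align:limit} holds
  \begin{enumerate}
    \item[(i)] for independent times, with no further assumption;
    \item[(ii)] for a common time, provided $\rho_N\to0$.
  \end{enumerate}
  For any joint law of the times, \eqref{align:limit} holds if and only if $\Var{V_N}\to0$.
\end{theorem}

No moment of $T$ is required, and the rounding of $\ell_n$ is included. Since $p_N\leq\rho_N$, the condition in (ii) is sufficient on its own. It holds for $\sigma_n=n^{-k}$ with any $k>0$. Indeed, in that case $p_n\leq(4k+1)/N$, and a unit interval contains at most $2+N^{1-k}/k$ of the frequencies $1^k,\ldots,N^k$.

The condition in (ii) cannot be dropped. By the next result, it is precisely what must be added to \eqref{align:decay} if \eqref{align:limit} is to hold with a common time for every $\pi$.

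\begin{proposition}
  \label{proposition:failure}
  Let $h$ be given by \eqref{align:step}, and use a common time.
  \begin{enumerate}
    \item[(i)] The spectrum $\sigma_n\equiv1$ satisfies \eqref{align:decay}, but \eqref{align:limit} fails for every $\pi$. Instead, $\Delta_N\to V/2+\sqrt V Z$ in distribution, where $V:=\alpha\sin^2T/\Exp{\sin^2T}$ and $Z\sim\calN(0,1)$ is independent of $T$.
    \item[(ii)] If $\pi(t)=e^{-t}$ and \eqref{align:decay} holds, then \eqref{align:limit} implies $\rho_N\to0$.
  \end{enumerate}
\end{proposition}

\subsection{Acceptance probabilities}
Even when the normal limit fails, a number of steps proportional to $\kappa$ remains sufficient. Let $\Phi$ be the standard normal distribution function.

\begin{corollary}
  \label{corollary:acceptance}
  Let $\bar a\in(0,1)$, take $\alpha:=4\left(\Phi^{-1}(1-\bar a/2)\right)^2$ in \eqref{align:step}, and assume $p_N\to0$. For any joint law of the times,
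  \begin{align*}
    \liminf_{N\to\infty}\Exp{\min(1,e^{-\Delta_N})}\geq\bar a.
  \end{align*}
  If \eqref{align:limit} holds, the limit exists and equals $\bar a$.
\end{corollary}

\section{Proofs of the Limit Results}
\label{section:proofs}

\subsection{The exact law}
\label{section:exact}
\begin{lemma}
  \label{lemma:exact}
  Let $Z,G_1,\ldots,G_N$ be standard normal, independent of each other and of the times. Then $\Delta_N$ has the law of $Q_N/2+\sqrt{Q_N}\,Z$, where
  \begin{align*}
    Q_N:=\sum_{n=1}^Nr_n^2G_n^2,\qquad
    r_n:=\frac{\eps_n^2}{\sqrt{1-\eps_n^2}}\,\sin(\ell_n\theta_n).
  \end{align*}
\end{lemma}
\begin{proof}
  Condition on the times, fix a component, and drop its index. With $\gamma:=\sqrt{1-\eps^2}$, the step \eqref{align:leapfrog} multiplies $(x/\sigma,\xi)$ by
  \begin{align*}
    U=\begin{pmatrix}1-2\eps^2&2\eps\\-2\eps(1-\eps^2)&1-2\eps^2\end{pmatrix}
     =\begin{pmatrix}\cos\theta&\gamma^{-1}\sin\theta\\-\gamma\sin\theta&\cos\theta\end{pmatrix}.
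  \end{align*}
  This is a rotation conjugated by $\mathrm{Diag}(\gamma,1)$, so $M:=U^\ell$ is the matrix on the right with $\ell\theta$ in place of $\theta$. Hence $\det M=1$ and
  \begin{align*}
    \Trace{M^\top M}=2+(\gamma^{-1}-\gamma)^2\sin^2(\ell\theta)=2+r^2.
  \end{align*}
  The shear $S(g,z):=(g,z+rg)$ also has $\det S=1$ and $\Trace{S^\top S}=2+r^2$. Symmetric $2\times2$ matrices with the same trace and determinant are orthogonally similar, so $M^\top M=O^\top S^\top SO$ for some orthogonal $O$.

  Restoring the index, put $(G_n,Z_n):=O_nY_n$. Whatever the times, these vectors are independent and $\calN(0,I_2)$. The energy error of component $n$ is
  \begin{align*}
    \frac{\|M_nY_n\|^2-\|Y_n\|^2}{2}
    =\frac{(Z_n+r_nG_n)^2-Z_n^2}{2}
    =\frac{r_n^2G_n^2}{2}+r_nG_nZ_n.
  \end{align*}
  Given the times and all the $G_n$, these errors are independent normal variables, and their sum is $\calN(Q_N/2,Q_N)$.
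\end{proof}

\subsection{Convergence to the normal}
\label{section:normal}
\begin{proof}[Proof of theorem \ref{theorem:main}, sufficiency]
  We first check that, for any joint law of the times,
  \begin{align}
    \label{align:two-limits}
    \Exp{(Q_N-V_N)^2}\to0\qquad\mbox{and}\qquad\Exp{V_N}\to\alpha.
  \end{align}
  Rounding gives $|\ell_n\theta_n-\tw_nT_n|\leq\theta_n\leq3\eps_N$. Also, $\sin^2$ is $1$-Lipschitz, $0\leq(1-\eps_n^2)^{-1}-1\leq\eps_N$, and $\Var{G_n^2}=2$. Therefore
  \begin{align*}
    \Big|\sum_nr_n^2-V_N\Big|\leq4W\eps_N,\qquad
    \mathbb{E}\Big\{\Big(Q_N-\sum_nr_n^2\Big)^2\Big\}=2\sum_n\Exp{r_n^4}\leq4W\eps_N^4,
  \end{align*}
  which proves the first limit. Next, $\Exp{V_N}$ is the left side of \eqref{align:step} with $\lambda_nT$ in place of $T$. Comparing the densities of these two variables gives
  \begin{align*}
    \left|\Exp{V_N}-\alpha\right|
    \leq W\max_n\int_0^\infty\left|\lambda_n^{-1}\pi(t/\lambda_n)-\pi(t)\right|\mathrm{d}t.
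  \end{align*}
  The right side tends to zero, because $\max_n|\lambda_n-1|\to0$ and dilation is continuous in $L^1$. This proves \eqref{align:two-limits}.

  If $\Var{V_N}\to0$, then \eqref{align:two-limits} and Chebyshev's inequality give $Q_N\to\alpha$ in probability. By lemma \ref{lemma:exact}, $\Delta_N\to\alpha/2+\sqrt\alpha\,Z$ in distribution, which is \eqref{align:limit}. It remains to bound $\Var{V_N}$ in the two cases.

  (i) For independent times, $\Var{V_N}\leq\sum_n\eps_n^8\leq W\eps_N^4\to0$.

  (ii) For a common time, $V_N=\frac W2\left(1-\mathrm{Re}\sum_np_ne^{2i\tw_nT}\right)$, so
  \begin{align*}
    \frac{4}{W^2}\Var{V_N}
    \leq\mathbb{E}\Big\{\Big|\sum_np_ne^{2i\tw_nT}\Big|^2\Big\}
    \leq\sum_{m,n}p_mp_n\left|\hat\pi(2\tw_m-2\tw_n)\right|.
  \end{align*}
  Since $\arcsin$ has derivative at least one, \eqref{align:frequency} gives $|\tw_m-\tw_n|\geq|\omega_m-\omega_n|$. For an integer $K\geq1$, the pairs with $|\omega_m-\omega_n|\leq K$ have total weight at most $2K\rho_N$. The double sum is thus at most
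  \begin{align*}
    2K\rho_N+\sup_{|u|\geq2K}|\hat\pi(u)|.
  \end{align*}
  Let $N\to\infty$ and then $K\to\infty$. The bound vanishes by the Riemann--Lebesgue lemma.
\end{proof}

\subsection{When the limit is not normal}
\begin{proof}[Proof of theorem \ref{theorem:main}, necessity]
  We have $Q_N\leq2\sum_n\eps_n^4G_n^2$, so $Q_N$ is bounded in $L^4$ by Minkowski's inequality and \eqref{align:W}. By lemma \ref{lemma:exact}, so is $\Delta_N$. Hence \eqref{align:limit} forces $\Var{\Delta_N}\to\alpha$. On the other hand, lemma \ref{lemma:exact} and \eqref{align:two-limits} give
  \begin{align*}
    \Var{\Delta_N}=\Exp{Q_N}+\tfrac14\Var{Q_N}=\alpha+\tfrac14\Var{V_N}+o(1).
  \end{align*}
  Therefore $\Var{V_N}\to0$.
\end{proof}

\begin{proof}[Proof of proposition \ref{proposition:failure}]
  (i) Here $\omega_n=1$ and $p_n=1/N$, so the expression in \eqref{align:decay} equals $N^{-1/2}$. Moreover $W=\alpha/\Exp{\sin^2T}$, and $V_N=W\sin^2(\lambda_NT)\to V$ pointwise. The stated limit follows from \eqref{align:two-limits} and lemma \ref{lemma:exact}. Its variance is $\alpha+\Var{V}/4$. This exceeds $\alpha$, because $T$ has a density and so $V$ is not almost surely constant. For example, if $T$ is uniform over a period of $\sin^2$, the variance is $\alpha+\alpha^2/8$.

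  (ii) Put $V_N':=\sum_n\eps_n^4\sin^2(\omega_nT)$. Since $0\leq\lambda_n-1\leq\eps_n^2$, condition \eqref{align:decay} gives
  \begin{align*}
    |V_N-V_N'|\leq T\sum_n\omega_n\eps_n^6=TW^{3/2}\sum_n\omega_np_n^{3/2}\to0.
  \end{align*}
  Both variables are uniformly bounded, so by bounded convergence and theorem \ref{theorem:main}, the limit \eqref{align:limit} implies $\Var{V_N'}\to0$.

  Let $c(u):=\Exp{\cos(uT)}=1/(1+u^2)$. For $u\geq v\geq2$ we have $c(u)\leq c(u-v)$ and $c(v)\leq1/5$, whence
  \begin{align*}
    \Cov{\cos(uT),\cos(vT)}=\frac{c(u-v)+c(u+v)}{2}-c(u)c(v)\geq\frac3{10}\,c(u-v).
  \end{align*}
  Consequently
  \begin{align*}
    \Var{V_N'}\geq\frac{3W^2}{40}\sum_{m,n}p_mp_n\,c(2\omega_m-2\omega_n)\geq\frac{3\alpha^2}{200}\,\rho_N^2.
  \end{align*}
  In the last step we kept only the pairs of frequencies from a single unit interval, for which $c\geq1/5$. Thus $\rho_N\to0$.
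\end{proof}

\subsection{The acceptance bound}
\begin{proof}[Proof of corollary \ref{corollary:acceptance}]
  For $q>0$, the density $f$ of $D\sim\calN(q/2,q)$ satisfies $e^{-y}f(y)=f(-y)$. Hence
  \begin{align*}
    \Exp{\min(1,e^{-D})}=2\,\mathbb{P}(D<0)=2\Phi(-\sqrt q/2)=:A(q),
  \end{align*}
  and the value $A(0)=1$ is correct for $q=0$. The derivative of $A$ is a negative multiple of $q^{-1/2}e^{-q/8}$, so it is increasing and $A$ is convex. Lemma \ref{lemma:exact}, Jensen's inequality and \eqref{align:two-limits} now give
  \begin{align*}
    \Exp{\min(1,e^{-\Delta_N})}=\Exp{A(Q_N)}\geq A\left(\Exp{Q_N}\right)\to A(\alpha)=\bar a.
  \end{align*}
  Under \eqref{align:limit} the left side converges to $A(\alpha)$, since $y\mapsto\min(1,e^{-y})$ is bounded and continuous.
\end{proof}

\begin{thebibliography}{99}

\bibitem{BKS}
O. Barndorff-Nielsen, J. Kent and M. S{\o}rensen (1982).
Normal variance-mean mixtures and $z$ distributions.
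\emph{International Statistical Review} \textbf{50}, 145--159.

\bibitem{Beskos}
A. Beskos, N. Pillai, G. Roberts, J. M. Sanz-Serna and A. Stuart (2013).
Optimal tuning of the hybrid Monte Carlo algorithm.
\emph{Bernoulli} \textbf{19}, 1501--1534. arXiv:1001.4460.

\bibitem{Blanes}
S. Blanes, F. Casas and J. M. Sanz-Serna (2014).
Numerical integrators for the hybrid Monte Carlo method.
\emph{SIAM Journal on Scientific Computing} \textbf{36}, A1556--A1580. arXiv:1405.3153.

\bibitem{Calvo}
M. P. Calvo, D. Sanz-Alonso and J. M. Sanz-Serna (2021).
HMC: reducing the number of rejections by not using leapfrog and some results on the acceptance rate.
\emph{Journal of Computational Physics} \textbf{437}, 110333. arXiv:1912.03253.

\bibitem{Duane}
S. Duane, A. D. Kennedy, B. J. Pendleton and D. Roweth (1987).
Hybrid Monte Carlo.
\emph{Physics Letters B} \textbf{195}, 216--222.

\bibitem{Edwards}
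R. G. Edwards, I. Horv\'ath and A. D. Kennedy (1997).
Instabilities and non-reversibility of molecular dynamics trajectories.
\emph{Nuclear Physics B} \textbf{484}. arXiv:hep-lat/9606004.

\bibitem{Gupta}
S. Gupta, A. Irb\"ack, F. Karsch and B. Petersson (1990).
The acceptance probability in the hybrid Monte Carlo method.
\emph{Physics Letters B} \textbf{242}, 437--443.

\bibitem{Kennedy}
A. D. Kennedy and B. Pendleton (2001).
Cost of the generalised hybrid Monte Carlo algorithm for free field theory.
\emph{Nuclear Physics B} \textbf{607}, 456--510. arXiv:hep-lat/0008020.

\bibitem{Langmore}
I. Langmore, M. Dikovsky, S. Geraedts, P. Norgaard and R. von Behren (2019).
A condition number for Hamiltonian Monte Carlo.
arXiv:1905.09813.

\bibitem{Neal}
R. M. Neal (2011).
MCMC using Hamiltonian dynamics.
In \emph{Handbook of Markov Chain Monte Carlo}, 113--162. Chapman and Hall/CRC.

\end{thebibliography}

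\end{document}
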